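# The Attractors of the Asynchronous Hopfield Memory with a Negative Diagonal

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We store $m\sim cn/(2\log n)$ independent, uniformly random $\pm1$ vectors in the sum-of-outer-products matrix and replace its zero diagonal by $-\gamma n$, with $c>0$ and $\gamma$ fixed. One uniformly chosen neuron is updated at a time. For $\gamma>0$ the energy argument for convergence is lost. Nevertheless, if $1-2\gamma<\sqrt{2c}<1-\gamma$, then with probability tending to 1 every memory is fixed, and from every initial state the network almost surely halts at a memory or its negative. If either inequality is strictly reversed, this fails. Thus, for fixed $0<\epsilon<1$, the diagonal $-\epsilon n/2$ removes every extraneous attractor at load $(1-\epsilon)n/(4\log n)$, arbitrarily near the capacity for keeping all memories fixed. We also locate the attractors for other positive $c,\gamma$, away from the thresholds. In the range above, a fixed fraction $\rho<(1-\gamma)/2$ of random errors is corrected in $O(n\log n)$ updates. Convergence from the worst initial states takes exponential time when $\gamma<1/2$.**

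## I. Introduction to Extraneous Attractors

An associative memory ought to come to rest at the items it was given and nowhere else. For Hopfield's network [2], the first half of this requirement is well understood. McEliece, Posner, Rodemich, and Venkatesh [1] showed that the sum-of-outer-products matrix keeps all of $m$ random memories fixed up to $m\sim n/(4\log n)$, and most of them up to $n/(2\log n)$. Komlós and Paturi [5] and Burshtein [6] proved that these memories have large domains of attraction.

The second half fails. Mixtures of several memories can be stable [3], [7], they can be enclosed by energy barriers [4], and the number of extraneous stable states is exponential in $m$ [5].

In [1] the diagonal entries may lie anywhere between $0$ and $m$. Negative entries appear there only as a hazard, because they break the proof that the network settles. We ask where the network goes when the diagonal is negative. In particular, can it happen that it still always settles, and now only at a stored memory? If so, how much capacity does this cost?

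It can happen, and the cost can be made arbitrarily small. Fix $0<\epsilon<1$, store

$$m\sim(1-\epsilon)\frac{n}{4\log n}$$

random memories, and put $-\epsilon n/2$ on the diagonal. With probability tending to 1 over the memories, all of them are fixed, and random asynchronous updating leads almost surely from each of the $2^n$ states to a memory or its negative. The extraneous states become transient, although they may be very long lived.

Many remedies for extraneous states have been proposed, among them unlearning [8] and thermal noise [3]. The closest earlier work we know is that of Athithan and Dasgupta [9], who proposed a self-connection of suitable size as a remedy for the Hebb rule. For bounded $m$ there is an elementary mechanism: a diagonal between $-n$ and $-n/2$ unsettles the mixtures but not the memories. So large a diagonal, however, costs at least three quarters of the capacity. Moreover, removing a fixed point need not remove an attractor, since the network may wander near it forever. Our mechanism is different. It uses the crosstalk between memories, so that the diagonal needed gets *smaller* as the load rises toward capacity.

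The paper is arranged as follows. Section II defines the model and its attractors, and Section III describes mixtures. Section IV derives the thresholds informally. Section V collects known results, and Section VI proves the key lemmas. The central one, Lemma 4, shows how slightly more than $\sqrt n$ undecided neurons can overturn another neuron and then return to their original values. Section VII contains the main theorems, which also exhibit a second capacity, $n/\log n$, for keeping every attractor near a single memory. Section VIII treats convergence times, and Section IX lists open problems.

## II. Outer Products with a Negative Diagonal

The memories $x^{(1)},\dots,x^{(m)}$ are independent and uniform on $\{\pm1\}^n$. Throughout, logarithms are natural, $c>0$ is fixed, and

$$m\sim \frac{cn}{2\log n}.$$

Let $X$ be the $n\times m$ matrix whose columns are the memories, and let $\xi_i$ be its $i$th row. We call the indices $i$ *sites*. Put

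$$W=XX^{T}-mI,\qquad T=W-\gamma nI .$$

Thus $W$ is the usual zero-diagonal matrix. The constant $\gamma$ is positive unless we say otherwise.

We use the asynchronous model of [1]. At each step a site $i$ is selected uniformly, independently of the past, and $x_i$ is replaced by $\operatorname{sgn}(Tx)_i$, where $\operatorname{sgn}0=+1$. Define the *overlaps* and *fields* of a state $x$ by

$$a(x)=\frac1nX^Tx,\qquad h(x)=\frac1nWx=Xa(x)-\frac mn x. \tag{2.1}$$

Since $(Tx)_i=n(h_i(x)-\gamma x_i)$, a selected site changes if $x_ih_i(x)<\gamma$ and does not change if $x_ih_i(x)>\gamma$.

Call site $i$ *loose* if $|h_i(x)|<\gamma$. The field $h_i$ does not depend on $x_i$, so a loose site can be moved in either direction.

Write $x^D$ for $x$ with the sites of $D$ reversed. A state is *reachable* from $x$ if some sequence of selections leads to it. An *attractor* is a minimal nonempty set of states that no update can leave. As in any finite Markov chain, every trajectory almost surely enters an attractor and then visits all of its states infinitely often.

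We call the network *clean* if its attractors are exactly the $2m$ single points $\pm x^{(\alpha)}$. The negatives are included because $T$ does not distinguish a memory from its negative.

Reversing one site gives

$$(x^{\{i\}})^TWx^{\{i\}}-x^TWx=-4n\,x_ih_i(x). \tag{2.2}$$

For $\gamma\le0$, therefore, $x^TWx$ never decreases along a trajectory. For $\gamma>0$ it can decrease, but every reversal that increases it is still allowed.

Distances between states are Hamming distances. We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for operator norm, and $u_+=\max(u,0)$. "With high probability" means with probability tending to 1 as $n\to\infty$. "With overwhelming probability" means that the failure probability is eventually below every fixed power of $1/n$. All $o(\cdot)$ terms are uniform over the states considered.

## III. Mixtures and Their Margins

For $f:\{\pm1\}^k\to\{\pm1\}$, define

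$$\hat f_l=2^{-k}\sum_y f(y)y_l,\qquad \ell_f(y)=\sum_{l=1}^k\hat f_l\,y_l,\qquad \mu(f)=\min_y f(y)\ell_f(y).$$

Given distinct indices $\alpha_1,\dots,\alpha_k$, form the state $s$ with

$$s_i=f(y_i),\qquad y_i=\big(x_i^{(\alpha_1)},\dots,x_i^{(\alpha_k)}\big). \tag{3.1}$$

Let $\bar a\in\mathbb R^m$ have $\hat f_l$ in position $\alpha_l$ and zeros elsewhere, so that $\xi_i\cdot\bar a=\ell_f(y_i)$.

If $\mu(f)>0$, we call $f$ a *rule* and $s$ a *mixture* of order $k$ and *margin* $\mu(f)$. These are the zero-temperature mixture states of [3]. For example, $f(y)=\pm y_1$ gives the memories and their negatives, with margin 1. The majority of three has margin $1/2$, and the majority of five has margin $3/8$.

Suppose a rule depends on its $l$th variable. Then reversing that variable somewhere takes $\ell_f$ from at least $\mu$ to at most $-\mu$, so $|\hat f_l|\ge\mu$. This has two consequences.

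1) For $l\ne l'$ we have $|\hat f_l|+|\hat f_{l'}|\le E|y_l\pm y_{l'}|=1$. Hence *every mixture other than the $\pm x^{(\alpha)}$ has margin at most $1/2$.*

2) Since $\sum_l\hat f_l^2\le1$, a rule depends on at most $\mu^{-2}$ variables. Apart from unused variables, only finitely many rules have margin above $\gamma$.

## IV. Threshold Heuristics

This section is motivation only, except that we shall keep the notation

$$\beta(u)=1-\frac{u_+^2}{c}.$$

At a mixture of margin $\mu$, a positive fraction of the sites receive a signal of size $\mu$. The other memories add nearly Gaussian noise of variance $m/n\sim c/(2\log n)$. We therefore expect about $n^{\beta(\mu-\gamma)}$ loose sites.

A typical mixture is fixed when this number is small, that is, when $\mu>\gamma+\sqrt c$. For all $m$ memories to be fixed we need $mn^{\beta(1-\gamma)}\to0$, which gives

$$\sqrt{2c}<1-\gamma. \tag{4.1}$$

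A few loose sites only make the state flicker. But reversing one site moves the other fields by about $\sqrt m/n=n^{-1/2+o(1)}$. If there are many more than $\sqrt n$ loose sites, a suitable setting of them can overturn a site that is not loose. The network should then be able to leave the mixture, one site at a time. This requires $\beta(\mu-\gamma)>1/2$, or $\mu<\gamma+\sqrt{c/2}$. For the strongest extraneous mixtures $\mu=1/2$, and the condition becomes

$$\sqrt{2c}>1-2\gamma. \tag{4.2}$$

At $\gamma=0$, the boundaries of (4.1) and (4.2) both fall at $m=n/(4\log n)$. Any $0<\gamma<1$ opens a window between them.

A proof must also exclude attractors that resemble no mixture, and must show that the loose sites do not run out along the way.

## V. Preparatory Results

The following five results are known. In Lemmas B–D, $\xi$ is a vector of independent fair signs.

*Lemma A:* Fix $0<u\le1$. If $2c<u^2$, then with high probability $x_i^{(\alpha)}h_i(x^{(\alpha)})>1-u$ for all $i,\alpha$. If $2c>u^2$, then with high probability one of these quantities is less than $1-u$.

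The first half follows from Hoeffding's inequality and a union bound. The second is case 2) of the converse in [1, Sec. IX]. With $g=1$ and $1-2\rho=u$, the row sums analyzed there equal $n\big(x_i^{(\alpha)}h_i(x^{(\alpha)})-1+u\big)$.

*Lemma B:* Suppose $|b|^2\sim c/(2\log n)$ and $\max_l|b_l|\le n^{-1/3}$. Then

$$\Pr(\xi\cdot b\ge u)=n^{-u^2/c+o(1)},$$

uniformly for $u$ in compact subsets of $(0,\infty)$.

The upper bound is Hoeffding's inequality. The lower bound is Kolmogorov's converse exponential inequality [10, Lemma 8.1].

*Lemma C* (Talagrand [11]): If $F$ is convex and $L$-Lipschitz, and $M$ is a median of $F(\xi)$, then

$$\Pr(|F(\xi)-M|\ge t)\le4e^{-t^2/(16L^2)}.$$

*Lemma D* (Vapnik and Chervonenkis [12]): With high probability,

$$\frac1n\#\{i:\xi_i\in G\}=\Pr(\xi\in G)+o(1)$$

uniformly over all intersections $G$ of two half-spaces of $\mathbb R^m$.

Their theorem applies because $m=o(n)$, so these sets cut out only $e^{o(n)}$ subsets of any $2n$ points.

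*Lemma E* [13, Th. 4.6.1]: There is an absolute constant $C_0$ such that a $p\times m$ matrix of independent fair signs has norm at most $\sqrt p+C_0(\sqrt m+t)$ with probability at least $1-2e^{-t^2}$.

## VI. Key Lemmas

Lemmas 1–3 contain the probability estimates. Lemmas 4–6 use them to construct trajectories. Put $q=\lceil\log^2n\rceil$.

*Lemma 1:* For each fixed $\eta>0$ there is $\delta(\eta)\in(0,1/5)$ such that the following hold with high probability.

a) We have $\|X\|^2\le2n$ and $\max|W_{ij}|=O(\sqrt n)$. Consequently, for all $x$ and $D$,

$$|a(x)|^2\le2,\qquad |h(x)|^2\le4n,\qquad |a(x^D)-a(x)|^2\le 8|D|/n. \tag{6.1}$$

b) Every principal submatrix of $W$ on at most $2\delta(\eta)n$ sites has norm at most $\eta n/8$. For all $x$ and all $D$ with $|D|\le\delta(\eta)n$,

$$\#\{i:|h_i(x^D)-h_i(x)|\ge\eta\}\le|D|/16. \tag{6.2}$$

c) For every state $x$ and all disjoint sets $I,J$ of $q$ sites each, there are $i\in I$ and $j\in J$ with $x_iW_{ij}x_j\ge\sqrt m/2$.

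Estimates of the type (6.2) go back to [5].

*Proof:* Part a) follows from Lemma E and Hoeffding's inequality.

For b), let $X_S$ consist of the rows in a nonempty set $S$. Apply Lemma E with $t^2=3|S|\log(en/|S|)$ and take a union bound over $S$. With high probability, for an absolute constant $C$ and all $S$,

$$\|X_S\|^2\le C\big(m+|S|\log(en/|S|)\big). \tag{6.3}$$

Since $m=o(n)$, the norm bound follows for small $\delta(\eta)$.

Now let $B$ be any set of at most $|D|$ of the sites counted in (6.2). We have $h_i(x^D)-h_i(x)=-\frac2n\sum_{j\in D}W_{ij}x_j$. The norm bound on $B\cup D$ gives $\eta\sqrt{|B|}\le(\eta/4)\sqrt{|D|}$, so $|B|\le|D|/16$. As this holds for every such $B$, (6.2) follows.

For c), fix $I$, $J$, and the signs of $x$ on them. Condition on the rows in $I$. By (6.3) we need only consider the case $\|X_I\|^2\le2Cm$. The function

$$F(\xi)=\Big(\sum_{i\in I}(x_i\,\xi_i\cdot\xi)_+^2\Big)^{1/2}$$

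is then convex and $\sqrt{2Cm}$-Lipschitz, and $EF^2=qm/2$. By Lemma C its median is $\sqrt{qm/2}+O(\sqrt m)$, and

$$\Pr\big(F(\xi)<\sqrt{qm}/2\big)\le e^{-c'q}$$

for some $c'>0$ and all large $n$.

If c) fails for this choice, then $F(x_j\xi_j)<\sqrt{qm}/2$ for every $j\in J$. The rows are independent, so this has probability at most $e^{-c'q^2}$. There are at most $(2n)^{2q}=e^{o(q^2)}$ choices of sets and signs. ∎

The next lemma counts small fields at a mixture and along one fixed path leading away from it.

*Lemma 2:* Fix $f:\{\pm1\}^k\to\{\pm1\}$, and constants $\epsilon,\gamma'>0$ and $v$. For $s$ as in (3.1) and $0\le t\le n/2$, let $s[t]$ be $s$ with sites $1,\dots,t$ reversed, and put $\lambda=1-2t/n$. With high probability, the following hold for all such $s$ and $t$.

a) $|a(s[t])-\lambda\bar a|=o(1)$ and $\max_i|h_i(s[t])|\le\log n$.

b) If $\mu=\mu(f)>0$ and $\beta(\mu-\gamma')>\epsilon$, then at least $n^{\beta(\mu-\gamma')-\epsilon}$ sites have $|h_i(s[t])|\le\gamma'$.

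c) If $\mu>0$ and $v<\mu$, then at most $n^{\beta(\mu-v)_++\epsilon}$ sites have $s_ih_i(s)\le v$.

*Proof:* We may assume $\epsilon<1$. There are polynomially many pairs $(s,t)$, so it suffices to treat one of them with overwhelming probability. All the estimates below hold in that sense.

Each pattern $y\in\{\pm1\}^k$ occurs $2^{-k}t+O(n^{2/3})$ times among $y_1,\dots,y_t$, and $2^{-k}n+O(n^{2/3})$ times in all. Condition on the $k$ memories in (3.1). This determines $w=s[t]$, whose overlaps with them are $\lambda\hat f_l+o(1)$.

Let $\xi_i'$ be row $i$ with these $k$ coordinates deleted. Then

$$h_i(w)=\lambda\ell_f(y_i)+Z_i+o(1),\qquad Z_i=\frac1n\sum_{j\ne i}w_j\,\xi_i'\cdot\xi_j'. \tag{6.4}$$

Here $nZ_i$ is a sum of fewer than $mn$ independent signs. Hoeffding's inequality gives the second assertion of a).

For a given set $I$ of at most $n^{1-\epsilon/2}$ sites, put

$$b=\frac1n\sum_{j\notin I}w_j\xi_j'.$$

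The coordinates of $b$ are independent sums of signs, divided by $n$. By the inequalities of Bernstein and Hoeffding, $|b|^2\sim m/n$ and $\max_l|b_l|\le n^{-1/3}$. Taking $I$ empty completes the proof of a).

For $i\in I$, the quantity $n(Z_i-\xi_i'\cdot b)$ is a sum of at most $n^{2-\epsilon/2}$ independent signs. Hence

$$|Z_i-\xi_i'\cdot b|\le n^{-\epsilon/8}\qquad(i\in I).$$

Given $b$, the variables $\xi_i'\cdot b$ for $i\in I$ are independent and symmetric, and Lemma B applies to them.

For b), choose a pattern $y$ with $f(y)\ell_f(y)=\mu$. Let $I$ consist of $\lfloor n^{1-\epsilon/2}\rfloor$ sites having that pattern. Put $u=(\lambda\mu-\gamma')_+$ and fix $0<\eta<\gamma'/3$. By (6.4), the event

$$u+\eta\le -f(y)\,\xi_i'\cdot b<u+2\eta$$

implies $|h_i(w)|\le\gamma'$ for large $n$. By Lemma B its probability is $n^{-(u+\eta)^2/c+o(1)}$.

Since $u\le(\mu-\gamma')_+$, we can take $\eta$ so small that the number of these events is binomial with mean at least $n^{\beta(\mu-\gamma')-3\epsilon/4}$. Chernoff's bound gives b).

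For c), the inequality $s_ih_i(s)\le v$ forces $|Z_i|\ge\mu-v-o(1)$. Partition the sites into $O(n^{\epsilon/2})$ sets $I$ as above. In each set, the number of such sites is bounded by a binomial variable of mean at most $n^{\beta(\mu-v)}$. It is therefore at most $n^{\beta(\mu-v)_++\epsilon/3}$. Summing over the sets gives c). ∎

For a mixture $s$, let $\nu(s)$ be the number of sites with $s_ih_i(s)\le0$. Part c) gives, for each fixed $\epsilon>0$,

$$\nu(s)\le n^{\beta(\mu)_++\epsilon}. \tag{6.5}$$

We shall use repeatedly that $\beta(\mu-\gamma')>\beta(\mu)$ whenever $\mu,\gamma'>0$.

We now turn from mixtures to arbitrary local maxima of $x^TWx$.

*Lemma 3:* There is $k=k(\gamma)$ such that, for every $\delta>0$, the following holds with high probability for some constant $\kappa>0$. Every state $x$ with $x_ih_i(x)\ge0$ for all $i$ either has at least $\kappa n$ sites with $|h_i(x)|\le\gamma/2$, or lies within distance $\delta n$ of a mixture of order $k$.

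*Proof:* Put $\theta=\gamma/9$ and $k=\lceil2/\theta^2\rceil$. Constants in $O(\kappa)$ will depend only on $\gamma$.

Suppose the first alternative fails. Let $a=a(x)$ and $H=a\cdot\xi$, where $\xi$ is a fresh vector of fair signs. By (2.1) and Lemma D,

$$\Pr(|H|\le\gamma/3)\le2\kappa .$$

Let $\alpha_1,\dots,\alpha_k$ index the $k$ largest $|a_\alpha|$, and let $y$ be the corresponding part of $\xi$. Since $|a|^2\le2$, every other coordinate has $|a_\alpha|\le\theta$.

Define $\psi(t)=\max(-1,\min(1,t/\theta))$. Reversing one of the other coordinates $\xi_\alpha$ changes $\psi(H)$ by at most $2|a_\alpha|/\theta$. It causes no change unless $|H|\le3\theta=\gamma/3$. The Efron–Stein inequality, applied conditionally on $y$, gives

$$E\operatorname{Var}\big(\psi(H)\mid y\big)\le\frac{|a|^2}{\theta^2}\Pr(|H|\le\gamma/3)=O(\kappa).$$

Let $f(y)=\operatorname{sgn}E(\psi(H)\mid y)$. If $f(y)H<-\gamma/3$, then $\psi(H)$ differs from its conditional mean by at least 1. Therefore

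$$\Pr\big(f(y)H\le\gamma/3\big)=O(\kappa). \tag{6.6}$$

This event is a union of $2^k$ intersections of a subcube with a half-space. A subcube is itself cut out by a half-space, so Lemma D applies. With $s$ given by (3.1), all but $O(\kappa)n$ sites thus satisfy $s_i\,\xi_i\cdot a>\gamma/3$. At these sites $s_ih_i(x)>0$, and so $x_i=s_i$. Hence $x$ is within $O(\kappa)n$ of $s$.

It remains to show that $\mu(f)>0$. By (6.1) and Lemma 2a), applied to all of the finitely many functions of $k$ variables,

$$E\big(H-\ell_f(y)\big)^2=|a-\bar a|^2=O(\kappa).$$

If $f(y)\ell_f(y)\le0$ for some $y$, then (6.6) gives $|H-\ell_f(y)|>\gamma/3$ with probability at least $2^{-k}-O(\kappa)$. For small $\kappa$ this is a contradiction. ∎

The next lemma is the mechanism of escape.

*Lemma 4:* Fix $\eta,\epsilon>0$. With high probability the following holds for every state $x$. Suppose at least $n^{1/2+\epsilon}$ sites have $|h_j(x)|\le\gamma-\eta$. Let $I$ be any set of $q$ sites with $|h_i(x)|\le\log^2n$. Then $x^{\{i\}}$ is reachable from $x$ for some $i\in I$.

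*Proof:* Let $K$ be the set of sites outside $I$ with $|h_j(x)|\le\gamma-\eta$. Say that $j$ *helps* $i$ if $x_iW_{ij}x_j\ge\sqrt m/2$.

By Lemma 1c), fewer than $q$ sites of $K$ help no member of $I$. For large $n$, some $i\in I$ therefore has a set $K'\subset K$ of $2L$ helpers, where $L=\lceil n^{1/2+\epsilon/2}\rceil$.

First we reverse $L$ helpers. At a state $x^D$ with $D\subset K'$ and $|D|<L$, (6.2) shows that at most $L/16$ sites of $K'$ fail to be loose. So we can reverse another site of $K'\setminus D$. Continue until $|D|=L$. Then

$$x_ih_i(x^D)=x_ih_i(x)-\frac2n\sum_{j\in D}x_iW_{ij}x_j\le\log^2n-\frac{L\sqrt m}{n}<0,$$

and we can reverse site $i$.

Finally we restore the helpers. At a state $x^{D\cup\{i\}}$ with $D\subset K'$ nonempty, at most $(|D|+1)/16<|D|$ sites of $D$ fail to be loose. Thus one site of $D$ can be restored. Repeating this leaves the network at $x^{\{i\}}$. ∎

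Lemma 4 does not let us prescribe which site of $I$ is reversed. We can still follow a prescribed path if we allow the network to lag behind it.

*Lemma 5:* Given a state $x$ and a list $i_1,\dots,i_N$ of distinct sites, let $x[t]=x^{\{i_1,\dots,i_t\}}$.

a) Let $r\ge1$ be an integer. Suppose that for every $t$ and every $D\subset\{i_1,\dots,i_t\}$ of size $r$, some state $x[t]^{D\setminus\{i\}}$ with $i\in D$ is reachable from $x[t]^D$. Then a state within distance $r$ of $x[N]$ is reachable from $x$.

b) If (6.1) holds, any nonempty set of sites can be listed so that, for all $t$,

$$\Big|a(x[t])-\Big(1-\frac tN\Big)a(x)-\frac tN\,a(x[N])\Big|=o(1). \tag{6.7}$$

*Proof:* a) Suppose we have reached $x[t]^D$ with $D\subset\{i_1,\dots,i_t\}$ and $|D|<r$. This is the same state as $x[t+1]^{D\cup\{i_{t+1}\}}$. If the enlarged set has size $r$, use the hypothesis to remove one element. Induction on $t$ proves a).

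b) List the sites in uniformly random order. Then $a(x[t])-a(x)$ is a sum of $t$ vectors of squared length $4m/n^2$, drawn without replacement. The left side of (6.7) is the distance of this sum from its mean, so its mean square is at most $4m/n$.

Put $J=\lceil\sqrt{n/m}\,\rceil$ and consider the times $\lfloor lN/J\rfloor$ for $1\le l\le J$. Since $4Jm/n\to0$, some order satisfies (6.7) at all these times. Consecutive times are $o(n)$ apart, so (6.1) extends the bound to every $t$. ∎

From now on, put $\delta=\delta(\gamma/2)$ and take $k$ and $\kappa$ from Lemma 3. We call a state *quiet* if $|a(x)|=o(1)$. The rate is the uniform one supplied by parts b) and c) below.

*Lemma 6:* With high probability the following hold for every state $x$ and every mixture $s$ of order $k$, where $\mu$ is the margin of $s$.

a) If $x$ is within $\delta n$ of $s$, then a state within $2\nu(s)$ of $s$ is reachable from $x$.

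b) If $x$ has at least $\kappa n$ sites with $|h_i(x)|\le\gamma/2$, then a quiet state is reachable from $x$.

c) If $\mu<\gamma+\sqrt{c/2}$ and $x$ is within $2\nu(s)$ of $s$, then a quiet state is reachable from $x$.

d) If $x$ is quiet and $s$ is any of the $\pm x^{(\alpha)}$, then a state within $2\nu(s)$ of $s$ is reachable from $x$.

*Proof:* a) Let $x=s^E$ with $2\nu(s)<|E|\le\delta n$. More than half the sites of $E$ have $s_ih_i(s)>0$. By (6.2), one of them has $s_ih_i(x)>-\gamma/2$. At that site $x_i=-s_i$, so $x_ih_i(x)<\gamma$ and the site can be corrected. Repeat until $|E|\le2\nu(s)$.

b) List all $n$ sites as in Lemma 5b), and keep the first $\lfloor n/2\rfloor$. Then $|a(x[t])-\lambda a(x)|=o(1)$, where $\lambda=1-2t/n$.

Take $r=\lceil n/\log n\rceil$, and let $z=x[t]^D$ with $|D|=r$. By (6.1), (2.1), and $\|X\|^2\le2n$,

$$|h(z)-\lambda h(x)|^2=o(n).$$

So at least $\kappa n/2$ sites have $|h_i(z)|\le3\gamma/4$.

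By (6.1), at most $4n/\log^4n$ sites have $|h_i(z)|>\log^2n$. Hence $D$ contains $q$ sites to which Lemma 4 applies. This verifies the hypothesis of Lemma 5a). We reach a state within $o(n)$ of $x[\lfloor n/2\rfloor]$, and that state is quiet.

c) Choose $0<\gamma'<\gamma$ with $\mu<\gamma'+\sqrt{c/2}$, and put $\beta_0=\beta(\mu-\gamma')$. Choose $\epsilon>0$ so that

$$\beta_0-3\epsilon>\max\big(1/2,\ \beta(\mu)\big).$$

Put $r=\lceil n^{\beta_0-2\epsilon}\rceil$ and $\eta=(\gamma-\gamma')/2$. Then $r=o(n)$, and $r\ge2\nu(s)$ by (6.5).

Use the list $1,\dots,\lfloor n/2\rfloor$. A state $z=x[t]^D$ with $|D|=r$ is within $2r$ of $s[t]$. By (6.2), the fields of $z$ and $s[t]$ differ by less than $\eta$ at all but $r/8$ sites. By Lemma 2b), at least

$$n^{\beta_0-\epsilon}-r/8\ge n^{1/2+\epsilon}$$

sites have $|h_i(z)|\le\gamma-\eta$. By Lemma 2a), at least $7r/8\ge q$ sites of $D$ have $|h_i(z)|\le\log^2n$.

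Lemmas 4 and 5a) now lead to a state within $2r$ of $s[\lfloor n/2\rfloor]$. It is quiet by Lemma 2a) and (6.1).

d) List the sites where $x$ differs from $s$ as in Lemma 5b). By Lemma 2a), $a(s)$ is within $o(1)$ of the signed coordinate vector $\bar a$, for which $X\bar a=s$. Hence

$$|h(x[t])-(t/N)s|^2=o(n).$$

In particular, only $o(n)$ sites have $s_ih_i(x[t])\le-\gamma/2$.

Take $r=\lfloor\delta n\rfloor$ and $z=x[t]^D$ as in Lemma 5a). By (6.2), at most $r/16+o(n)<r$ sites have $s_ih_i(z)\le-\gamma$. All sites of $D$ have $z_i=-s_i$, so one of them can be corrected directly. Lemma 5a) brings us within $\delta n$ of $s$, and part a) finishes the proof. ∎

## VII. The Main Theorems

*Theorem 1:* Fix $c,\gamma>0$, let $m\sim cn/(2\log n)$, and put $\mu^*=\gamma+\sqrt{c/2}$. With high probability over the memories, the asynchronous network has the following properties.

1) No trajectory started at a mixture of margin greater than $\mu^*$ moves farther than $\sqrt n$ from it. Thus each such mixture has an attractor within that distance.

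2) Suppose $\mu^*<1$ and $\mu^*$ is not the margin of any rule. Then each attractor lies entirely within distance $\sqrt n$ of one mixture of margin greater than $\mu^*$.

3) If $\mu^*>1$, each attractor comes within distance $o(n)$ of every one of the $2m$ states $\pm x^{(\alpha)}$.

4) For any fixed $\epsilon>0$, every fixed point is within $n^\epsilon$ of a mixture of margin at least $\gamma+\sqrt c$. For each rule of margin greater than $\gamma+\sqrt c$, all but a fraction $o(1)$ of its mixtures are fixed.

*Proof:* By Section III and Lemma 3, only finitely many rules are involved. We may therefore assume all the required instances of the lemmas at once.

1) Let $s$ have margin $\mu>\mu^*$. Choose $v>\gamma$ with $\mu-v>\sqrt{c/2}$, and let $K=\{i:s_ih_i(s)\le v\}$. By Lemma 2c), for some $\epsilon_1>0$,

$$\nu(s)\le|K|\le n^{1/2-\epsilon_1}.$$

Let $E$ be any set of at most $2\nu(s)$ sites. Since $|W_{ij}|=O(\sqrt n)$, altering sites of $K\cup E$ moves each field by $O(n^{-\epsilon_1})$, which is less than $v-\gamma$. Hence no update can leave the set

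$$\{x:\ x_i=s_i\text{ for all }i\notin K\cup E\}. \tag{7.1}$$

This set contains $s$ and lies within $\sqrt n$ of it.

2) and 3) Let $\mathcal A$ be an attractor, and choose $x\in\mathcal A$ maximizing $x^TWx$. By (2.2), $x_ih_i(x)\ge0$ for all $i$. Lemma 3 and Lemma 6a)–c) show that $\mathcal A$ contains either a quiet state, or a state within $2\nu(s)$ of a mixture $s$ of margin at least $\mu^*$. By Lemma 6d), at least one of the following holds:

(i) $\mathcal A$ comes within $2\nu(s)$ of a mixture $s$ of margin at least $\mu^*$.

(ii) $\mathcal A$ comes within $2\nu(s)$ of every $s=\pm x^{(\alpha)}$.

Under the hypotheses of 2), either alternative shows that $\mathcal A$ meets a set (7.1). By minimality it lies inside that set.

Under the hypothesis of 3), alternative (i) is impossible, since no margin exceeds 1. So (ii) holds, and $\nu(s)=o(n)$ by (6.5).

4) A fixed point $x$ has $x_ih_i(x)\ge\gamma$ for all $i$. By Lemmas 3 and 6a), it is within $2\nu(s)$ of a mixture $s$, of margin $\mu$ say.

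Suppose $\mu<\gamma+\sqrt c$. Choose $0<\gamma'<\gamma$ with $\beta(\mu-\gamma')>0$. Then $\beta(\mu-\gamma')>\beta(\mu)_+$. By Lemma 2b) and (6.5), more than $\nu(s)$ sites have $|h_i(s)|\le\gamma'$. By (6.2) with $\eta=\gamma-\gamma'$, one of them is loose at $x$, a contradiction.

Thus $\mu\ge\gamma+\sqrt c$. Then $\beta(\mu)<0$, and (6.5), applied with $\epsilon/2$, gives $2\nu(s)\le n^\epsilon$.

Conversely, let $\mu>\gamma+\sqrt c$. By (6.4) and Hoeffding's inequality, a given mixture fails to be fixed with probability at most $n^{\beta(\mu-\gamma)+o(1)}=o(1)$. Markov's inequality completes the proof. ∎

We can now answer the question of Section I.

*Theorem 2:* Fix $c>0$ and any real $\gamma$, and let $m\sim cn/(2\log n)$. If

$$1-2\gamma<\sqrt{2c}<1-\gamma, \tag{7.2}$$

then with high probability the asynchronous network is clean. If either inequality is strictly reversed, or if $\gamma\le0$, then with high probability it is not clean.

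*Proof:* Condition (7.2) implies $0<\gamma<1$ and $1/2<\mu^*<1$. By Section III, the only mixtures of margin at least $\mu^*$ are the $\pm x^{(\alpha)}$. By Lemma A with $u=1-\gamma$, all of these are fixed and have $\nu(s)=0$. Alternatives (i) and (ii) show that every attractor contains one of them, and hence consists of that point alone.

For the converse, first let $\gamma>0$ and $\sqrt{2c}>1-\gamma$. Apply Lemma A with $u\in(0,1]$ satisfying $1-\gamma\le u<\sqrt{2c}$. It shows that some memory is not fixed.

In the remaining cases, let $s$ be the majority of three memories. By Lemma 2a), its distance from every $\pm x^{(\alpha)}$ is at least $n/4-o(n)$.

If $\gamma>0$ and $\sqrt{2c}<1-2\gamma$, then $\mu^*<1/2$. Theorem 1 gives an attractor within $\sqrt n$ of $s$.

If $\gamma\le0$, we use an energy barrier, as in [4], [5]. Lemma 2a) and (2.1) give $\sum_i(h_i(s)-\ell_f(y_i))^2=o(n)$. For any $E$ of size $\lfloor\delta(1)n\rfloor$, this and Lemma 1b) give

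$$(s^E)^TWs^E-s^TWs\le-4n\Big(\frac{|E|}2-o(n)\Big)+4\cdot\frac n8|E|<0 .$$

Since $x^TWx$ never decreases, a trajectory from $s$ never reaches this distance, which is less than $n/5$. So there is an extraneous attractor. ∎

For $0<\epsilon<1$ we have

$$1-\epsilon<\sqrt{1-\epsilon}<1-\epsilon/2 .$$

Thus $2c=1-\epsilon$ and $\gamma=\epsilon/2$ satisfy (7.2), which proves the claim of Section I. No fixed $\gamma$ works for $c\ge1/2$. In this sense the capacity of the clean network is exactly $n/(4\log n)$.

## VIII. Extension to Convergence Times

The paths built in Lemma 4 are very unlikely, so Theorem 2 says little about speed. We now show that ordinary recall remains fast, while escape from a mixture can be slow.

*Theorem 3:* Fix $c,\gamma>0$ with $\sqrt{2c}<1-\gamma$. The following hold with high probability over the memories and the selections.

1) Fix $0\le\rho<(1-\gamma)/2$. Form a probe by reversing at most $\rho n$ sites of $x^{(\alpha)}$, where $\alpha$ and the sites are chosen independently of the memories. The network reaches $x^{(\alpha)}$ from this probe within $3n\log n$ updates.

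2) If $\gamma<1/2$, there is a constant $c_1>0$ such that the network, started at the majority of $x^{(1)},x^{(2)},x^{(3)}$, reaches no $\pm x^{(\alpha)}$ within $e^{c_1n}$ updates.

*Proof:* Let $s$ be a mixture of margin greater than $\gamma+\eta$, where $\eta>0$. Put $d=\delta(\eta)$ and $K=\{i:s_ih_i(s)\le\gamma+\eta\}$.

Consider a state $s^E$ with $16|K|\le|E|\le dn$. By (6.2), at most $|E|/8$ sites have $s_ih_i(s^E)\le\gamma$. Selecting any other site sets it to $s_i$. Therefore

$$\Pr(|E|\text{ rises})\le\frac{|E|}{8n},\qquad \Pr(|E|\text{ falls})\ge\frac{7|E|}{8n}. \tag{8.1}$$

In this range $2^{|E|}$ is a supermartingale.

For 2), take $\eta<1/2-\gamma$. Then $|K|=o(n)$ by Lemma 2c). Each excursion from distance $\lceil dn/2\rceil$ passes $dn$ before falling below $dn/2$ with probability at most $2^{1-dn/2}$. With high probability, the trajectory thus stays within $dn<n/5$ of $s$ for $2^{dn/4}$ updates.

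For 1), let $s=x^{(\alpha)}$. Choose $\eta$ so that $1-2\rho>\gamma+2\eta$ and $\sqrt{2c}<1-\gamma-\eta$. By Lemma A, $K$ is empty.

Suppose first that the network is within $dn/2$ of $s$. By (8.1), it passes distance $dn$ with probability $o(1)$. Until it does, each update multiplies the expected distance by at most $1-3/(4n)$. So with high probability it reaches $s$ within $2n\log n$ updates.

It remains to get within $dn/2$ in $O(n)$ updates. Let $w(t)$ be the probe with every site selected in the first $t$ steps set to its correct value. Its error set is independent of the memories. At the next selected site $i$, the quantity $s_ih_i(w(t))$ is a signal of at least $1-2\rho-1/n$, plus noise of mean zero and variance at most $m/n$. It exceeds $\gamma+\eta$ with probability $1-o(1)$, uniformly in $t$.

Let $M_t$ count those of the first $t$ actual updates that left the selected site wrong. The actual state differs from $w(t)$ in at most $M_t$ sites. Freeze $M_t$ once it exceeds $dn/4$, and set it to zero on the event that Lemma 1 fails. By (6.2),

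$$EM_{t+1}\le\Big(1+\frac1{16n}\Big)EM_t+o(1).$$

Hence $EM_{Cn}=o(n)$ for every fixed integer $C$.

Choose $C$ with $e^{-C}<d/4$. With high probability $M_{Cn}\le dn/4$, and fewer than $dn/4$ sites remain unselected at time $Cn$. The state is then within $dn/2$ of $s$. ∎

## IX. Summary and Open Problems

For $m\sim cn/(2\log n)$ random memories, diagonal $-\gamma n$ with fixed $c,\gamma>0$, and random asynchronous updating, we have proved the following with high probability.

| Range | Long-run behavior |
|---|---|
| $\sqrt{2c}<1-2\gamma$ | Some attractors lie far from every memory and its negative. |
| $1-2\gamma<\sqrt{2c}<1-\gamma$ | The attractors are exactly the fixed points $\pm x^{(\alpha)}$. |
| $1-\gamma<\sqrt{2c}<2(1-\gamma)$ | Some memories are not fixed. Each has an attractor within $\sqrt n$, and each attractor is that close to some $\pm x^{(\alpha)}$. |
| $\sqrt{2c}>2(1-\gamma)$ | Every trajectory almost surely passes within $o(n)$ of every memory infinitely often. |

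As $\gamma\to0$, the upper ends of the second and third ranges correspond to $n/(4\log n)$ and $n/\log n$ memories.

Several questions remain. We have not treated the boundaries between the ranges. We have kept $\gamma$ fixed, and we do not know how fast it may tend to zero with the network still clean. Our paths use the freedom of random selection, so the results say nothing about synchronous or cyclic updating. Finally, Theorem 3 shows that a small constant diagonal leaves some mixtures metastable. It would be useful to know whether a diagonal that varies in time can empty them in polynomial time while keeping every memory fixed.

## References

[1] R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh, "The capacity of the Hopfield associative memory," *IEEE Trans. Inform. Theory*, vol. IT-33, pp. 461–482, 1987.

[2] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Nat. Acad. Sci. USA*, vol. 79, pp. 2554–2558, 1982.

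[3] D. J. Amit, H. Gutfreund, and H. Sompolinsky, "Spin-glass models of neural networks," *Phys. Rev. A*, vol. 32, pp. 1007–1018, 1985.

[4] C. M. Newman, "Memory capacity in neural network models: Rigorous lower bounds," *Neural Networks*, vol. 1, pp. 223–238, 1988.

[5] J. Komlós and R. Paturi, "Convergence results in an associative memory model," *Neural Networks*, vol. 1, pp. 239–250, 1988.

[6] D. Burshtein, "Nondirect convergence radius and number of iterations of the Hopfield associative memory," *IEEE Trans. Inform. Theory*, vol. 40, pp. 838–847, 1994.

[7] V. Gayrard, "Mixed memories in Hopfield networks," arXiv:2504.04879, 2025.

[8] J. J. Hopfield, D. I. Feinstein, and R. G. Palmer, "'Unlearning' has a stabilizing effect in collective memories," *Nature*, vol. 304, pp. 158–159, 1983.

[9] G. Athithan and C. Dasgupta, "On the problem of spurious patterns in neural associative memory models," *IEEE Trans. Neural Networks*, vol. 8, pp. 1483–1491, 1997.

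[10] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Berlin: Springer-Verlag, 1991.

[11] M. Talagrand, "A new look at independence," *Ann. Probab.*, vol. 24, pp. 1–34, 1996.

[12] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, pp. 264–280, 1971.

[13] R. Vershynin, *High-Dimensional Probability*. Cambridge: Cambridge Univ. Press, 2018.
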